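\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\title{On ``Never Worse Than Average'' Post-Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Post-Selection trains $n$ networks and keeps $k$ of them after seeing their errors on $m$ validation samples. Weng (2022) contrasts the luckiest network with the average network. This theoretical paper asks whether Post-Selection can be \emph{safe}: never worse in expected test error than the average network, however the errors of the networks depend on one another. Keeping the luckiest is unsafe for every $n\ge3$. We determine exactly how well safe rules can find the best network, for all $n$, $m$ and $k\le n/2$. A symmetric safe rule that sees only the $n$ validation scores amounts to drawing $k$ random pairs and keeping one network from each. It keeps the best network with probability at most $2k/n$, however large $m$ is. For safe rules that see the individual mistakes, the best guaranteed probability of keeping a network that leads by $\Delta$ equals the power of the level-$k/n$ sign test against heads probability $(1+\Delta)/2$. One method, Sign-Test Wagering (STW), attains this value for all $\Delta$ at once. As $k/n$ and $\Delta$ tend to zero, safety costs exactly a factor of four in validation data.
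\end{abstract}

\section{INTRODUCTION}
\label{SE:intro}

This paper is about Post-Selection, the practice of training many networks and keeping the few that look best on held-out data. \cite{W22} uses a pure-guess classifier to show that the luckiest network can look arbitrarily good. That paper calls for transparency about the discarded networks, and for the average error to be reported beside the luckiest error. A sequel argues that the luckiest network will have only average error on a future test \cite{W24}.

In fact the luckiest network can be much worse than average. So we turn the average from a number to be reported into a requirement. \emph{If Post-Selection must never lose to the average network, how well can it find the best network, and how much must be disclosed for it to do so?}

We call a rule that meets the requirement safe. There are two exact answers, one for each level of disclosure. Let $\beta_m(u,\Delta)$ be the power of the one-sided sign test of level $u$ on $m$ coins with heads probability $(1+\Delta)/2$. Suppose that $k$ of $n$ networks are kept, and that one network leads all the others by $\Delta$ in true error.
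\begin{description}
\item[Answer 1:] If only the $n$ validation \emph{scores} are disclosed, a safe rule can do nothing more than compare random pairs. The best guaranteed probability of keeping the leader is $(2k/n)\,\beta_m(1/2,\Delta)$ (Theorem~\ref{TM:pairs}).
\item[Answer 2:] If the \emph{record} of which network erred on which sample is disclosed, the best guaranteed probability is $\beta_m(k/n,\Delta)$. One rule attains it without knowing $\Delta$ (Theorem~\ref{TM:stw}).
\end{description}
Take $k=5$ and $n=10{,}000$, as in \cite{W22}, with $m=50{,}000$ and $\Delta=0.02$. The first value is at most $0.001$. The second is about $0.88$, by the normal approximation.

The rule behind Answer 2 can be pictured as a card table. The networks start with equal piles of chips, and at the end the chips serve as lottery tickets for being kept. On each sample the networks bet against one another at even odds. Better networks gain chips on average, so the lottery is safe. Each player, taken alone, has an optimal schedule of stakes. But there is no house, and every stake must be covered by the other players. We show that the $n$ optimal stakes always cover one another exactly.

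The closest earlier work we know is \cite{BCKP26}. It takes a single observation of each of $n$ values, seeks admissible rules that dominate a benchmark such as uniform choice, and asks what should be done with several samples. We answer that question in a minimax sense, under arbitrary dependence. Rules that improve in expectation at every step are called absolutely expedient \cite{LT73}. With feedback on the chosen action only, \cite{BMS04} relate them to replicator dynamics and find a dominant one for two actions. \cite{B22} make learning curves monotone, but may output classifiers outside the given pool. For adversarial sequences, \cite{EKMW08} trade regret to the best against regret to the average, and prove a lower bound for algorithms that use only cumulative differences. \cite{FPPV20} obtain regret of optimal order from wagers among experts. Our criterion of success is the indifference-zone criterion of \cite{B54}. Confidence sets for the winner in our sampling model are studied by \cite{P26}.

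Turning a Neyman--Pearson test into a betting schedule for \emph{one} gambler is a known idea \cite{B61,KM25,CWAR26}. To our knowledge, the simultaneous schedule for $n$ gamblers, the restriction of score rules to pairs, and the two exact values are new.

Section~\ref{SE:cond} fixes the conditions of selection. Section~\ref{SE:maps} describes the two kinds of rules as mappings. Section~\ref{SE:safe} proves the two answers and derives the price of safety. Section~\ref{SE:concl} concludes.

\section{THREE SELECTION CONDITIONS}
\label{SE:cond}

All rules are compared under three conditions: (1) a pool of $n\ge2$ networks is fitted before the validation set is read; (2) the validation set has $m\ge1$ independent samples from the distribution of the future test; and (3) the rule, which may randomize, keeps exactly $k$ networks, where $1\le k\le n/2$. We write $\alpha=k/n$.

A sample produces a vector $X\in\{0,1\}^n$, with $X_i=1$ when network $i$ errs. Its law $P$ is unknown and arbitrary. The expected test error of network $i$ is $\mu_i=\E X_i$. Let $q_i(P)$ be the probability that the rule keeps network $i$, so that $\sum_iq_i(P)=k$.

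\begin{definition}[Safety and power]
A rule is \emph{safe} if
\begin{equation}
\frac1k\sum_{i=1}^nq_i(P)\,\mu_i\le\frac1n\sum_{i=1}^n\mu_i
\qquad\text{for every }P.
\label{EQ:safe}
\end{equation}
Network $i$ \emph{leads by} $\Delta\in(0,1]$ if $\mu_j\ge\mu_i+\Delta$ for all $j\ne i$. The \emph{power} of a rule at $\Delta$ is the infimum of $q_i(P)$ over all $P$ and $i$ such that $i$ leads by $\Delta$.
\end{definition}

\section{TWO MAPPINGS}
\label{SE:maps}

The validation set gives vectors $X^1,\dots,X^m$ and scores $S_i=\sum_tX_i^t$. A rule maps what it sees to a vector $r$ of keeping probabilities in
\[
Q=\Big\{p\in[0,1]^n:\ \sum_ip_i=k\Big\},
\]
and $q_i(P)=\E r_i$. Every $p\in Q$ can be realized by systematic sampling \cite{M49}. Lay half-open intervals of lengths $p_1,\dots,p_n$ along $[0,k)$, draw $U$ uniformly from $[0,1)$, and keep the networks whose intervals contain one of $U,U+1,\dots,U+k-1$.

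A \emph{score rule} sees only $S=(S_1,\dots,S_n)$:
\begin{equation}
r:\{0,1,\dots,m\}^n\to Q .
\end{equation}
Examples are keeping the luckiest networks, keeping a given percentile, and sampling from a softmax of the scores. A \emph{record rule} sees all of $X^1,\dots,X^m$:
\begin{equation}
r:\{0,1\}^{n\times m}\to Q .
\end{equation}
A ``rule'' without qualification is a record rule.

A rule is \emph{symmetric} if permuting the networks permutes $r$ in the same way. The \emph{shuffled version} of a rule applies it after a uniformly random relabeling of the networks. It is symmetric, and it is a score rule if the original is. Shuffling preserves safety and cannot lower power.

\section{SAFE POST-SELECTIONS}
\label{SE:safe}

\subsection{Errors of the Luckiest}

Selection among many candidates is known to favor noisy ones \cite{N97}. The pure guessing of \cite{W22} gives an extreme case. Suppose that each seed yields, with probability $0.01$, a network that guesses between two labels by independent fair coins. Otherwise it yields one fixed network of error $0.1$. The expected average error is $0.104$.

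Fix $m$ and let $n\to\infty$. Some guesser has score zero with probability tending to one, while the good network has score zero with probability $0.9^m$. So in the limit the luckiest network has expected test error at least $0.5-0.4\cdot0.9^m$. Theorem~\ref{TM:pairs} will show that three networks already suffice to violate Eq.~\eqref{EQ:safe}.

\subsection{Tied Errors}

Call $P$ \emph{tied} if $\mu_1=\dots=\mu_n$. Call a rule \emph{fair} if $q_i(P)=\alpha$ for every $i$ and every tied $P$. The next lemma adapts the classical argument that unbiased tests are similar \cite{LR05}; see also \cite{BMS04}.

\begin{lemma}[Ties]
\label{LM:ties}
Every safe rule is fair.
\end{lemma}
\begin{proof}
Let $P$ be tied and have full support. Obtain $P^{(s)}$ by moving mass $s$ from the zero vector to the $i$th unit vector. This is a probability law for small $s$ of either sign. It changes $\mu_i$ by $s$ and leaves the other means alone. Since $\sum_j(q_j-\alpha)=0$, Eq.~\eqref{EQ:safe} becomes
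\[
s\,\big(q_i(P^{(s)})-\alpha\big)\le0 .
\]
The function $q_i$ is a polynomial in the law. Letting $s\to0$ from both sides gives $q_i(P)=\alpha$. Any tied law is a limit of its mixtures with the uniform law, and these are tied and have full support.
\end{proof}

One might ask for safety only on average over the training seeds. This does not help. Suppose the pool consists of $n$ independent draws, with probabilities $\pi_1,\dots,\pi_n$, from $n$ networks with joint law $P$. Let $N_j$ be the expected number of kept copies of network $j$, and require only $\sum_jN_j\mu_j\le k\sum_j\pi_j\mu_j$ for all $P$ and $\pi$. The same perturbation gives $N_j=k\pi_j$ for tied $P$. Since $N_j$ is a homogeneous polynomial of degree $n$ in $\pi$, it equals $k\pi_j(\sum_l\pi_l)^{n-1}$. Comparing coefficients of $\pi_1\cdots\pi_n$ gives $n!\,\bar q_j(P)=k\,(n-1)!$, where $\bar q$ refers to the shuffled version. So the shuffled version is fair, which is all that our worst-case bounds on safe rules need.

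\subsection{Sign Tests}

Let $\E_\Delta$ denote expectation over independent coins $B_1,B_2,\dots\in\{0,1\}$ with mean $(1+\Delta)/2$, where $0\le\Delta\le1$. A \emph{sign test} on $t\ge0$ coins is a function that equals $1$, $\gamma$ or $0$ according as $B_1+\dots+B_t$ is greater than, equal to or less than an integer $\tau$, where $\gamma\in[0,1]$. These functions are totally ordered pointwise. For each $u\in[0,1]$ exactly one of them, $\phi_{t,u}$, has level $\E_0\phi_{t,u}=u$. Put $\beta_t(u,\Delta)=\E_\Delta\phi_{t,u}$. The Neyman--Pearson lemma states that
\begin{equation}
\beta_t(u,\Delta)=\max\big\{\E_\Delta\phi\ :\ \phi:\{0,1\}^t\to[0,1],\ \E_0\phi\le u\big\}.
\label{EQ:np}
\end{equation}
Hence $\beta_t$ is concave and nondecreasing in $u$. It is nondecreasing in $\Delta$, because $\phi_{t,u}$ is monotone. Also $\beta_0(u,\Delta)=u$.

The hard case for safe rules is the law
\begin{equation}
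P_\Delta:\qquad X=(1-B,B,\dots,B),\qquad \Pr(B=1)=(1+\Delta)/2 .
\label{EQ:hard}
\end{equation}
Under $P_\Delta$ network 1 leads by $\Delta$, and $P_0$ is tied.

\subsection{Selection from Scores}

We first find the form of every function of the scores whose mean vanishes on tied laws.

\begin{lemma}[No triple interactions]
\label{LM:algebra}
Let $f:\{0,\dots,m\}^n\to\mathbb R$ satisfy $\E f(S)=0$ under every tied law. Then $f(s)=\sum_{i<j}g_{ij}(s_i,s_j)$ for some functions with $g_{ij}(a,b)=-g_{ij}(b,a)$.
\end{lemma}
\begin{proof}
Expand $f$ in the binomial basis,
\[
f(s)=\sum_{\kappa\in\{0,\dots,m\}^n}f_\kappa\prod_i\binom{s_i}{\kappa_i}.
\]
On polynomials of degree at most $m$ in each of $y_1,\dots,y_n$, define a linear functional by $\Lambda(y^\kappa)=f_\kappa$. Then $f(s)=\Lambda\big(\prod_i(1+y_i)^{s_i}\big)$. By independence of the samples, $\E f(S)=\Lambda(G^m)$, where $G=\E\prod_i(1+X_iy_i)$.

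Write $\sigma=\sum_iy_i$ and $y^A=\prod_{i\in A}y_i$. For a tied law with common mean $\mu$,
\[
G=1+\mu\sigma+\sum_{|A|\ge2}u_Ay^A,\qquad u_A=\E\prod_{i\in A}X_i .
\]
Signed measures on $\{0,1\}^n$ correspond linearly and bijectively to their moments, and the uniform law is tied and has full support. So the parameters $(\mu,(u_A))$ of tied laws cover an open set. Thus $\Lambda(G^m)$ is the zero polynomial in these parameters. Its coefficients give
\begin{equation}
\Lambda\big(\sigma^ay^{A_1}\cdots y^{A_b}\big)=0
\qquad\text{if } a,b\ge0,\ a+b\le m,\ \text{and all }|A_l|\ge2,
\label{EQ:kill}
\end{equation}
where the sets may repeat.

\emph{Three or more variables.} We show that $f_\kappa=0$ when $\kappa$ has at least three nonzero entries. We use induction on the excess $e(\kappa)=2\max_i\kappa_i-\sum_i\kappa_i$.

If $e(\kappa)\le0$, let $b=\max_i\kappa_i\le m$. List index 1 $\kappa_1$ times, then index 2 $\kappa_2$ times, and so on, and deal the list cyclically into $b$ sets. No set receives an index twice, and each receives at least two indices. So Eq.~\eqref{EQ:kill} with $a=0$ gives $f_\kappa=0$.

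If $a=e(\kappa)>0$, say that $\kappa_1$ is the largest entry, and let $b=\sum_{j\ge2}\kappa_j$. Then $a+b=\kappa_1\le m$, so $\Lambda$ vanishes on
\[
\sigma^a\prod_{j\ge2}(y_1y_j)^{\kappa_j}.
\]
Taking $y_1^a$ from $\sigma^a$ gives $y^\kappa$, with coefficient one. Every other monomial has the same total degree and at least three variables. Its exponent of $y_1$ is below $a+b$. Its exponent of $y_j$, $j\ge2$, is at most $a+\kappa_j<a+b$, because at least two of $\kappa_2,\dots,\kappa_n$ are nonzero. So it has smaller excess, and induction gives $f_\kappa=0$.

\emph{Two variables.} Fix $i<j$, and let $b\ge1$ and $a+b\le m$. The polynomials $\sigma^a(y_iy_j)^b$ and $(y_i+y_j)^a(y_iy_j)^b$ differ by monomials in at least three variables. So $\Lambda$ vanishes on both. Now $(y_i+y_j)^a-y_i^a-y_j^a$ is, for $a\ge1$, a linear combination of the polynomials $(y_i^{a-2c}+y_j^{a-2c})(y_iy_j)^c$ with $1\le c\le a/2$. Induction on $a$, starting from $\Lambda((y_iy_j)^b)=0$, gives
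\begin{equation}
\Lambda\big(y_i^{a+b}y_j^b+y_i^by_j^{a+b}\big)=0 .
\label{EQ:anti}
\end{equation}
Hence the terms of $f$ whose $\kappa$ has support exactly $\{i,j\}$ sum to an antisymmetric function of $(s_i,s_j)$.

\emph{At most one variable.} Eq.~\eqref{EQ:kill} with $a=b=0$ removes the constant term. For $1\le a\le m$ we have $\Lambda(\sigma^a)=0$. The two-variable parts of $\sigma^a$ are symmetric, so the previous two steps leave $\sum_i\Lambda(y_i^a)=0$. Thus the one-variable parts $h_i(s_i)$ of $f$ satisfy $\sum_ih_i\equiv0$. Their sum is therefore $\sum_{j\ge2}\big(h_j(s_j)-h_j(s_1)\big)$, which has the required form.
\end{proof}

\begin{definition}[Random duels]
Let $d:\{0,\dots,m\}^2\to[0,1]$ satisfy $d(a,b)+d(b,a)=1$. The \emph{random-duel rule} draws $k$ disjoint pairs of networks uniformly, without looking at the data. From a drawn pair $\{i,j\}$ it keeps $i$ with probability $d(S_i,S_j)$, and otherwise $j$. Its keeping probabilities are
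\begin{equation}
r_i(s)=\frac{2\alpha}{n-1}\sum_{j\ne i}d(s_i,s_j).
\label{EQ:duel}
\end{equation}
\end{definition}

\begin{theorem}[Pairs only]
\label{TM:pairs}
Every symmetric safe score rule has the form in Eq.~\eqref{EQ:duel}. The largest power at $\Delta$ of any safe score rule is
\[
2\alpha\,\beta_m(1/2,\Delta).
\]
It is attained for all $\Delta$ by random duels in which the lower score wins and a fair coin breaks ties.
\end{theorem}
\begin{proof}
Let $r$ be symmetric and safe. By Lemma~\ref{LM:ties}, Lemma~\ref{LM:algebra} applies to $f=r_1-\alpha$. Average its representation over the permutations of $s_2,\dots,s_n$, which leave $f$ unchanged. The terms $g_{ij}$ with $i,j\ge2$ cancel. The others give $\sum_{j\ge2}g(s_1,s_j)$, where $g=\frac1{n-1}\sum_{j\ge2}g_{1j}$ is antisymmetric. By symmetry of the rule,
\[
r_i(s)=\alpha+\sum_{j\ne i}g(s_i,s_j)\qquad\text{for all }i.
\]
From $r_1(a,b,\dots,b)\ge0$ we get $g(a,b)\ge-\alpha/(n-1)$. Antisymmetry then gives $|g|\le\alpha/(n-1)$. So $d=\frac12+\frac{n-1}{2\alpha}g$ takes values in $[0,1]$, and Eq.~\eqref{EQ:duel} holds.

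To bound the power of a safe score rule, pass to its shuffled version. Then $q_1(P_\Delta)=2\alpha\,\E_\Delta d(S_1,S_2)$. Here $d(S_1,S_2)$ is a function of the $m$ coins in Eq.~\eqref{EQ:hard}, and by fairness its level is $1/2$. Eq.~\eqref{EQ:np} gives the bound.

For attainment, let $d^*$ be the stated duel, and suppose $\delta=\mu_j-\mu_i\ge0$. Let $\nu$ be the law of the vector $Z\in\{-1,0,1\}^m$ with $Z_t=X_j^t-X_i^t$. Since $\Pr(Z_t=1)\ge\Pr(Z_t=-1)$, we have $\nu(z)\ge\nu(-z)$ whenever $\sum_tz_t\ge0$. For any $[0,1]$-valued $\psi$ with $\psi(z)+\psi(-z)=1$,
\[
\E\psi(Z)=\tfrac12+\tfrac12\sum_z\big(\psi(z)-\tfrac12\big)\big(\nu(z)-\nu(-z)\big).
\]
The majority vote $d^*(S_i,S_j)$ maximizes every term. Another such $\psi$ replaces the zeros by independent fair signs before taking the majority, and its mean is $\beta_m(1/2,\delta)$. Therefore
\[
\E d^*(S_i,S_j)\ge\beta_m(1/2,\delta)\ge1/2 .
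\]
This gives the claimed power. It also gives safety, because
\[
\sum_i(q_i-\alpha)\mu_i=\frac{2\alpha}{n-1}\sum_{i<j}\big(\E d^*(S_i,S_j)-\tfrac12\big)(\mu_i-\mu_j)\le0 .\qedhere
\]
\end{proof}

In particular, keeping the $k$ luckiest networks, with ties broken uniformly, is unsafe for every $n\ge3$ and every $m$. If $k$ scores are zero and the rest are one, it keeps each zero-score network surely. Eq.~\eqref{EQ:duel} permits this only when $k=n/2$ and, since $d(0,0)=1/2$, $k=1$. More generally, no smoothing of the scores gives a safe rule with power above $2k/n$.

\subsection{Sign-Test Wagering}

A network that holds $u$ chips, with $t\ge1$ samples still unread, will stake
\[
w_t(u)=\E_0\big[\phi_{t,u}\cdot(2B_1-1)\big].
\]
Explicitly, $w_t$ is piecewise linear, with value $2^{-t}\binom{t-1}{\tau}$ at the knot $u=\Pr(\mathrm{Bin}(t,\frac12)>\tau)$, for $\tau=-1,\dots,t$.

\begin{lemma}[Stakes]
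\label{LM:stakes}
Let $t\ge1$.
\begin{enumerate}
\item For $u\in[0,1]$ and $w=w_t(u)$, we have $0\le u-w\le u+w\le1$, and for all $\Delta\in[0,1]$,
\begin{equation}
\beta_t(u,\Delta)=\frac{1+\Delta}2\,\beta_{t-1}(u+w,\Delta)+\frac{1-\Delta}2\,\beta_{t-1}(u-w,\Delta).
\label{EQ:rec}
\end{equation}
\item For every $p\in Q$ and every $i$, we have $w_t(p_i)\le\sum_{j\ne i}w_t(p_j)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fixing $B_1=1$ or $B_1=0$ in $\phi_{t,u}$ leaves a sign test on $t-1$ coins. Call the two levels $u_+\ge u_-$. Then $u=(u_++u_-)/2$ and $w=(u_+-u_-)/2$, so $u_\pm=u\pm w$. Conditioning on $B_1$ proves part 1.

For part 2, let $W=\sum_{l\le t}(2B_l-1)$. By symmetry among the coins, $t\,w_t(u)=\E_0[\phi_{t,u}W]$. If $\phi_{t,u}$ has threshold $\tau$, then $(\phi_{t,u}-\phi)(W-2\tau+t)\ge0$ pointwise for every $[0,1]$-valued $\phi$. Hence
\[
t\,w_t(u)=\max\{\E_0[\phi W]:\ 0\le\phi\le1,\ \E_0\phi=u\},
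\]
and $w_t$ is concave. Replacing $\phi(B)$ by $1-\phi(1-B_1,\dots,1-B_t)$ changes the level to $1-u$ and preserves $\E_0[\phi W]$. So $w_t(u)=w_t(1-u)$.

It follows that $J(v)=w_t(\min\{v,1/2\})$ is concave and nondecreasing on $[0,\infty)$. As $J(0)=0$, it is subadditive. Let $\|u\|$ be the distance from $u$ to the nearest integer, so that $w_t(u)=J(\|u\|)$. Since $\sum_jp_j$ is an integer, $\|p_i\|\le\sum_{j\ne i}\|p_j\|$. Apply $J$ to both sides.
\end{proof}

Part 2 says that no stake exceeds half of the total. This is why no house is needed.

\begin{definition}[Sign-Test Wagering, STW]
STW starts with $p_i=\alpha$ for every $i$. For $t=m,m-1,\dots,1$ it performs two steps.

\emph{Match.} Divide a circle of circumference $\sum_jw_t(p_j)$ into consecutive arcs $A_1,\dots,A_n$ of lengths $w_t(p_1),\dots,w_t(p_n)$. Let $c_{ij}$ be the length of the part of $A_i$ that lies diametrically opposite $A_j$. If all stakes are zero, let all $c_{ij}=0$.

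\emph{Settle.} Read the error vector $X$ of the next sample, and update all networks at once:
\begin{equation}
p_i\leftarrow p_i+\sum_jc_{ij}(X_j-X_i).
\label{EQ:update}
\end{equation}
After the last sample, STW keeps $k$ networks by systematic sampling from $p$.
\end{definition}

A half turn preserves length and is its own inverse. By Lemma~\ref{LM:stakes}, no arc is longer than half the circle. Therefore
\begin{equation}
c_{ij}=c_{ji}\ge0,\qquad c_{ii}=0,\qquad\sum_jc_{ij}=w_t(p_i).
\label{EQ:c}
\end{equation}
So Eq.~\eqref{EQ:update} preserves $\sum_ip_i$ and moves $p_i$ by at most $w_t(p_i)$. By part 1 of the lemma, $p$ stays in $Q$, and STW is well defined. At most $2n$ of the $c_{ij}$ are nonzero, so a round takes $O(n)$ arithmetic operations once the stakes are evaluated.

\begin{theorem}[STW optimality]
\label{TM:stw}
STW is safe. For every $\Delta\in(0,1]$ its power is
\[
\beta_m(\alpha,\Delta),
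\]
and no safe rule has larger power at $\Delta$.
\end{theorem}
\begin{proof}
Consider a round that changes $p$ to $p'$, and condition on the earlier samples. The $c_{ij}$ are then fixed, and $X$ has law $P$.

\emph{Safety.} For any nondecreasing function $h$, Eq.~\eqref{EQ:c} gives
\begin{equation}
\E\sum_i(p_i'-p_i)h(\mu_i)=-\sum_{i<j}c_{ij}(\mu_i-\mu_j)\big(h(\mu_i)-h(\mu_j)\big)\le0 .
\label{EQ:drift}
\end{equation}
Summing over the rounds yields $\sum_iq_ih(\mu_i)\le\alpha\sum_ih(\mu_i)$. The identity function gives Eq.~\eqref{EQ:safe}.

\emph{Power.} Let $i$ lead by $\Delta$, let $t$ samples be unread, and put $u=p_i$ and $w=w_t(u)$. If $w>0$, then $p_i'=u+wZ$, where
\[
Z=\sum_{j\ne i}\frac{c_{ij}}w(X_j-X_i).
\]
By Eq.~\eqref{EQ:c} this is a convex combination, so $Z\in[-1,1]$ and $\E Z\ge\Delta$. Concavity gives
\[
\beta_{t-1}(p_i',\Delta)\ge\frac{1+Z}2\,\beta_{t-1}(u+w,\Delta)+\frac{1-Z}2\,\beta_{t-1}(u-w,\Delta).
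\]
The right side is affine and nondecreasing in $Z$. Taking expectations and using Eq.~\eqref{EQ:rec},
\[
\E\,\beta_{t-1}(p_i',\Delta)\ge\beta_t(p_i,\Delta).
\]
If $w=0$, this holds with equality by Eq.~\eqref{EQ:rec}. Chain the $m$ inequalities. Since $\beta_0(u,\Delta)=u$, we obtain $q_i(P)\ge\beta_m(\alpha,\Delta)$.

\emph{Optimality.} Under $P_\Delta$, the keeping probability $r_1$ of any rule is a function of the $m$ coins. If the rule is safe, this function has level $q_1(P_0)=\alpha$ by Lemma~\ref{LM:ties}. Eq.~\eqref{EQ:np} gives $q_1(P_\Delta)\le\beta_m(\alpha,\Delta)$.
\end{proof}

STW has no tuning parameter, and its guarantees hold with the same proof for losses in $[0,1]$. Eq.~\eqref{EQ:drift} also gives more than safety. For $k=1$, the true error of the kept network is stochastically no larger than that of a uniformly drawn network.

Trained networks often agree, whereas under $P_\Delta$ they disagree on every sample. Exact optimality extends to every rate of disagreement. Let $\theta(P)$ be the probability that the coordinates of $X$ are not all equal.

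\begin{theorem}[Partial disagreement]
\label{TM:theta}
Delete the samples on which all networks are right or all are wrong, and run STW on the $M$ remaining samples. This rule is safe. If $\theta(P)=\theta$ and $i$ leads by $\Delta$, then
\[
q_i(P)\ge\E\,\beta_M(\alpha,\Delta/\theta),\qquad M\sim\mathrm{Bin}(m,\theta).
\]
For no $0<\Delta\le\theta\le1$ can a safe rule guarantee more.
\end{theorem}
\begin{proof}
If $\theta=0$, then $P$ is tied and Eq.~\eqref{EQ:safe} holds. Otherwise condition on the deleted positions. The remaining vectors are independent, with a common law whose differences of means are $(\mu_j-\mu_i)/\theta$. Eq.~\eqref{EQ:safe} is unchanged by shifting or positively scaling the means. So Theorem~\ref{TM:stw} gives safety and the bound.

Conversely, let $X$ be zero with probability $1-\theta$, and otherwise be drawn from $P_\delta$. For a safe rule, let $\psi_l(B_1,\dots,B_l)$ be the probability of keeping network 1, given $M=l$ and the coins of the $l$ nonzero samples. The positions of those samples are uniform, so $\psi_l$ does not depend on $\theta$ or $\delta$. At $\delta=0$, Lemma~\ref{LM:ties} gives
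\[
\sum_{l=0}^m\binom ml\theta^l(1-\theta)^{m-l}\,(\E_0\psi_l-\alpha)=0\qquad\text{for all }\theta\in[0,1].
\]
The Bernstein polynomials are linearly independent, so every $\psi_l$ has level $\alpha$. Now take $\delta=\Delta/\theta$ and apply Eq.~\eqref{EQ:np} to each $\psi_l$.
\end{proof}

\subsection{Price of Safety}

How much more data does a safe rule need than an unrestricted rule? Put $L=\ln(1/\alpha)$ and
\[
K(\Delta)=\frac{1+\Delta}2\ln(1+\Delta)+\frac{1-\Delta}2\ln(1-\Delta).
\]
The function $K$ is convex and increases from $0$ to $\ln2$. It satisfies $K(\Delta)\ge\Delta^2/2$, with ratio tending to one as $\Delta\to0$. We need a uniform form of a standard estimate.

\begin{lemma}[Threshold]
\label{LM:threshold}
Fix $\epsilon\in(0,1)$ and let $L\to\infty$. Uniformly in $m$ and $\Delta\in(0,1)$, the power $\beta_m(\alpha,\Delta)$ tends to $0$ if $mK(\Delta)\le(1-\epsilon)L$, and to $1$ if $mK(\Delta)\ge(1+\epsilon)L$.
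\end{lemma}
\begin{proof}
Let $\ell$ be the log-likelihood ratio of $m$ biased coins to $m$ fair coins. Under the biased law it has mean $mK(\Delta)$ and variance
$m(1-\Delta^2)\operatorname{artanh}^2\Delta\le m\Delta^2\le2mK(\Delta)$.
In the first case, a change of measure and Chebyshev's inequality give
\[
\beta_m(\alpha,\Delta)\le\alpha e^{(1-\epsilon/2)L}+\Pr\nolimits_\Delta\big(\ell>(1-\epsilon/2)L\big)\le e^{-\epsilon L/2}+\frac8{\epsilon^2L}.
\]
In the second case, the test $\mathbf 1\{\ell\ge L\}$ has level at most $\alpha$ by Markov's inequality. By Chebyshev's inequality its power is at least $1-2(1+\epsilon)/(\epsilon^2L)$.
\end{proof}

\begin{theorem}[Factor of four]
\label{TM:four}
For $\Delta\le1/2$, the power of STW at $2\Delta$ is at least the power of any rule, safe or not, at $\Delta$. Fix a target power in $(0,1)$, and let $\alpha\to0$ and $\Delta\to0$. The least $m$ that reaches the target at $\Delta$ is
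\[
\big(2+o(1)\big)\frac{\ln(n/k)}{\Delta^2}\ \text{ for safe rules},\qquad
\Big(\frac12+o(1)\Big)\frac{\ln(n/k)}{\Delta^2}\ \text{ for unrestricted rules}.
\]
\end{theorem}
\begin{proof}
Let the pool consist of $n$ independent pure guessers of error $1/2$. Any rule has $q_i\le\alpha$ for some $i$. Lower the error of this network to $1/2-\Delta$, retaining independence. Averaged over the records of the other networks, $r_i$ is a test of level at most $\alpha$ on the coins $1-X_i^t$. So the power of the rule at $\Delta$ is at most $\beta_m(\alpha,2\Delta)$. This proves the first claim.

Lemma~\ref{LM:threshold} and Theorem~\ref{TM:stw} give the sample size for safe rules. The lemma and the first claim give the lower bound for unrestricted rules.

For the matching upper bound, keep the $k$ luckiest networks. Let $i$ lead by $\Delta$, let $m\ge(1+\epsilon)L/(2\Delta^2)$, and fix $\eta\in(0,1)$ with $(1+\epsilon)(1-\eta)^2>1$. By Hoeffding's inequality, $S_i/m<\mu_i+\eta\Delta$ with probability at least $1-e^{-2m\eta^2\Delta^2}\to1$. The expected number of $j\ne i$ with $S_j/m\le\mu_i+\eta\Delta$ is at most $ne^{-2m(1-\eta)^2\Delta^2}=o(k)$. By Markov's inequality there are fewer than $k$ of them with probability tending to one. On both events, $i$ is kept.
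\end{proof}

The same price appears when no network is assumed to lead. For $k=1$, define the \emph{regret} as $\sum_iq_i\mu_i-\min_i\mu_i$. The upper bound below does not use STW. It uses the replicator update, called Weighted-Score Update in \cite{FPPV20}, with a logarithmic-growth analysis in the manner of \cite{K56}.

\begin{theorem}[Without a leader]
\label{TM:regret}
Let $k=1$ and $n<2^m$, and define $\rho\in(0,1)$ by $mK(\rho)=\ln n$. The least worst-case regret of a safe rule is at most $\rho$. It is at least $(1-o(1))\rho$ as $n\to\infty$, uniformly in $m$.
\end{theorem}
\begin{proof}
Let $\Delta=(1-\epsilon)\rho$. By convexity, $mK(\Delta)\le(1-\epsilon)\ln n$. Under $P_\Delta$ a safe rule has regret at least $\Delta\,(1-\beta_m(1/n,\Delta))$. Lemma~\ref{LM:threshold} gives the lower bound, as $\epsilon$ is arbitrary.

For the upper bound, start from $p_i=1/n$, use Eq.~\eqref{EQ:update} with $c_{ij}=\rho p_ip_j$ for $i\ne j$, and sample from the final $p$. A round multiplies $p_i$ by $1+\rho Z_i>0$, where $Z_i=\sum_jp_jX_j-X_i\in[-1,1]$. Let $R_t$ be the regret of sampling from $p$ after $t$ rounds. By Eq.~\eqref{EQ:drift}, $R_t$ is nonincreasing, so the rule is safe.

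For a best network $i$, the mean of $Z_i$ in round $t$ is $R_{t-1}$. By concavity, $\ln(1+\rho z)\ge\lambda(z)$ on $[-1,1]$, where
\[
\lambda(z)=\frac{1+z}2\ln(1+\rho)+\frac{1-z}2\ln(1-\rho)
\]
is affine and strictly increasing. The final $p_i$ is at most one, so
\[
m\lambda(\rho)=\ln n\ge\E\ln(np_i)\ge\sum_{t=1}^m\lambda(R_{t-1})\ge m\lambda(R_m).
\]
Hence $R_m\le\rho$.
\end{proof}

When $\ln n=o(m)$, we have $\rho\sim\sqrt{2\ln n/m}$. The regret of the luckiest network is at most $\E\max_j(\mu_j-S_j/m)\le\sqrt{\ln n/(2m)}$, by the sub-Gaussian maximal inequality. By the proof of Theorem~\ref{TM:four}, every rule has worst-case regret at least $\Delta(1-\beta_m(1/n,2\Delta))$. Taking $2\Delta=(1-\epsilon)\rho$ shows that the bound for the luckiest is asymptotically optimal as $n\to\infty$. In this regime, therefore, safety doubles the minimax regret.

\section{CONCLUSIONS}
\label{SE:concl}

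Post-Selection can be guaranteed not to lose to the average network and still find the best network. Publishing the score of every trained network is not enough for this, since safe selection from scores reduces to random duels. With the sample-by-sample record, STW has the largest power that any safe rule can have, at every sample size and every lead. Asymptotically it needs four times the data of the luckiest-network rule.

These results concern exact safety under arbitrary dependence. We do not claim the same limits for rules that tolerate a small expected loss. Safety also concerns the true error of the kept network. Its validation score can still be optimistic, so the demand of \cite{W22} for a disjoint test is unaffected.

Two questions are left open. Theorem~\ref{TM:regret} gives the safe minimax regret only to first order, and we do not know its exact value. We also do not know the best safe power when the scores are disclosed on each of several folds of the validation set. Theorems~\ref{TM:pairs} and~\ref{TM:stw} settle the two extremes, one fold and $m$ folds.

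\end{document}
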